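# Smoothed Lower Bounds for the $k$-Swap Neighborhood under Every Pivot Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

The *$k$-swap* local search for makespan minimization on identical machines repeatedly exchanges at most $k$ jobs between two machines. Rohwedder, Safari and Vredeveld bounded its smoothed number of iterations by $O(m^2\cdot n^{2k+2}\cdot\log m\cdot\phi)$ for $n$ jobs, $m$ machines and densities bounded by $\phi$. Their bound holds for every initial schedule and every pivot rule. We study how far it can be lowered by choosing the pivot rule well.

Fix $k\ge4$ and $\varepsilon>0$, let $\phi\ge n^{1+\varepsilon}$ be polynomially bounded, and let $m$ be a sufficiently large constant. We construct densities for which, with high probability, there is an initial schedule from which *every* improving sequence needs $n^{k-\varepsilon}\cdot\phi$ iterations to reach a local optimum. Both exponents are optimal, since for constant $m$ a simple rule needs $O(n^k\cdot\log n\cdot\phi)$ iterations in expectation. We also show that, for fixed $k\ge2$ and about $n^{1-\varepsilon}$ machines, every pivot rule needs $\Omega(n^{k-1-k\varepsilon})$ iterations from the worst initial schedule, even when the processing times are independent and uniform on $[0,1]$.

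## 1 Introduction

The running time of a local search depends on its neighborhood and on its *pivot rule*, which decides among the improving neighbors. One long improving sequence only shows that some rule is slow. To show that the neighborhood itself is slow, one needs a solution from which all paths to a local optimum are long. Such solutions are known in the worst case for many problems, recently including 2-opt for the traveling salesman problem [5]. These constructions use carefully chosen weights, so it is natural to ask what remains of them when the weights are random.

We study this question for $P\|C_{\max}$, the problem of assigning $n$ jobs to $m$ identical machines so that the largest load is minimized. For the *jump* neighborhood, which moves one job, the rule of Finn and Horowitz [4] reaches a local optimum in $O(n^2)$ iterations [2]. Dumrauf, Monien and Tiemann [3] proved PLS-completeness when a sufficiently large constant number of jobs may be reassigned at once. Rohwedder, Safari and Vredeveld [8] studied the *$k$-swap* neighborhood, in which two machines exchange at most $k$ jobs in total, and constructed an exponentially long improving sequence for $k\ge3$.

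Smoothed analysis [10] tests whether such examples survive noise. In the one-step model of Beier and Vöcking [1], the processing times are drawn independently from adversarial densities on $[0,1]$ that are bounded by $\phi$. In this model, Rohwedder, Safari and Vredeveld [9] proved that $k$-swap takes $O(m^2\cdot n^{2k+2}\cdot\log m\cdot\phi)$ iterations in expectation. Their proof allows both the initial schedule and the swaps to be chosen after the processing times are drawn. It leaves open whether a good pivot rule could remove $k$ from the exponent, or replace $\phi$ by $\log\phi$.

In this paper, we show that neither is possible. Fix $k$, $\varepsilon\in(0,1/2)$ and $\kappa\ge2$. Let $T^*$ be the number of iterations that the *best* improving sequence needs from the *worst* initial schedule of the drawn instance.

- If $k\ge4$, $n^{1+\varepsilon}\le\phi\le n^\kappa$, and $m\ge m_0(k,\varepsilon,\kappa)$ is constant, there are densities for which $T^*\ge n^{k-\varepsilon}\cdot\phi$ with high probability (Theorem 3.9).
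- If $k\ge2$, $1\le\phi\le n^\kappa$ and $n^\varepsilon\le m\le n^{1-\varepsilon}$, there are densities for which $T^*\ge m^{k-1}\cdot n^{-\varepsilon}\cdot\phi$ with high probability (Theorem 3.10). For $\phi=1$, this is a statement about uniformly random jobs.

We complement these bounds with a rule that needs $O(m^3\cdot n^k\cdot\log n\cdot\phi)$ iterations in expectation (Theorem 3.11). Thus, in the range of the first result, the smoothed complexity of the best pivot rule is $n^k\cdot\phi$ up to a factor $n^\varepsilon$. The initial schedules in our lower bounds depend on the drawn processing times. We make no claim about a start that is fixed in advance.

The closest earlier construction is that of Michel and Scott [7] for 3-FLIP in Max-Cut. They use Lueker's results on random subset sums [6] to realize the weights of a counter inside a random instance, and we borrow this idea. As they point out, the greedy rule avoids their long sequence. In our construction, the counter leaves no choice. Each of its weights is realized by only $k$ jobs, selected among nearly $n^k$ tuples, and the unselected jobs are placed so that they offer no shortcut.

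## 2 Preliminaries and Notation

Job $j$ has processing time $p_j$, and $p(A)=\sum_{j\in A}p_j$. We use the same notation for sums of other quantities attached to jobs. The load of machine $i$ is $L_i$, and $i$ is *critical* if $L_i$ equals the largest load $L_{\max}$.

A *$k$-swap* exchanges a set $A$ of jobs on a machine $i$ with a set $B$ on a machine $i'$, where $1\le|A|+|B|\le k$. Its *value* is $p(A)-p(B)$. It is *improving* if $i$ is critical and
$$0<p(A)-p(B)<L_i-L_{i'}.$$
A schedule without an improving $k$-swap is *$k$-swap optimal*. The random variable $T^*$ is the maximum, over all schedules, of the length of a shortest sequence of improving $k$-swaps from that schedule to a $k$-swap optimal one.

The parameters $k\ge2$, $\varepsilon\in(0,1/2)$ and $\kappa\ge2$ are constants, and asymptotic notation may depend on them. We assume that $n$ is sufficiently large, and *with high probability* means with probability $1-o(1)$. We set
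$$N=\lceil n^{\varepsilon/(10k^2)}\rceil\qquad\text{and}\qquad D=2k+\kappa+2 .$$

## 3 Smoothed Analysis

In Subsection 3.1, we build a small deterministic counter whose running time is almost as large as its numbers. In Subsection 3.2, we find its weights among random jobs. Subsections 3.3 and 3.4 place the remaining jobs and prove the two lower bounds. Subsection 3.5 proves the upper bound.

### 3.1 A Counter without Choices

Consider a multigraph in which every edge $e$ has a weight $w_e>0$ and is *held* by one of its endpoints, and every vertex $x$ has an *alarm* $t_x$. When $x$ *passes* an edge $e=\{x,y\}$ that it holds, $y$ becomes the holder, $t_x$ increases by $w_e$, and $t_y$ decreases by $w_e$. The pass is *legal* if $x$ has the smallest alarm and $t_y-t_x>w_e$. If $-t_x$ is read as a load, this is the condition for an improving move. It is convenient to regard the smallest alarm as the current time.

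Let $d\ge1$, $\nu=3^d$ and $P_i=\nu(10N)^{i-1}$ for $i\ge1$. Then
$$N\sum_{j<i}P_j\le P_i/9. \tag{1}$$

We start with a *root* of level $0$. For $i=1,\dots,d$, every vertex $x$ of level $\ell<i$ gets its own *gate* $g=g(x,i)$ and *reservoir* $r=r(x,i)$, both of level $i$. They come with the following edges of level $i$:

- $N-1$ edges $\{x,g\}$ of weight $P_i$, initially held by $x$;
- $N$ edges $\{g,r\}$ of weight $2P_i$, initially held by $g$.

There are $\nu$ vertices, and the edge set $E$ has size at most $N\nu$. We define offsets by $\theta_{\rm root}=\nu$ and
$$b_0=\theta_x+(N-1)\sum_{\ell<j<i}P_j,\qquad \theta_g=b_0+2NP_i-u,\qquad\theta_r=b_0+4NP_i+u'.$$
Here $u,u'\in\{1,\dots,\nu-1\}$ are chosen separately for each pair $(x,i)$, so that all $\nu$ offsets are distinct modulo $\nu$. The initial alarm of a gate $g$ of level $i$ is $\theta_g-2NP_i$. For every other vertex, it is the offset.

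Let $\omega_i(x)$ be the number of edges $\{x,g(x,i)\}$ held by the gate. For $x$ of level $\ell$, let $\rho_x\ge0$ be the total weight of the level-$\ell$ edges held by $x$. After any sequence of passes, we have
$$t_x=\theta_x-\rho_x+\sum_{i>\ell}\omega_i(x)P_i. \tag{2}$$

Next, we describe the intended *timetable*. A *round* of a vertex $x$ of level $\ell$ is a vector $c=(c_{\ell+1},\dots,c_d)$ with entries in $\{0,\dots,N-1\}$. It *ends* at time $\theta_x+\langle c\rangle$, where $\langle c\rangle=\sum_jc_jP_j$. For each gate $g=g(x,i)$ and each round $c$ of $g$, write $P=P_i$ and $b=b_0+\langle c\rangle$, and schedule the following passes.

| Pass | Time | Range |
|---|---|---|
| $g\to r$ | $b+aP-u$ | $0\le a\le N-1$ |
| $x\to g$ | $b+aP$ | $0\le a\le N-2$ |
| $g\to x$ | $b+aP-u$ | $N+1\le a\le2N-1$ |
| $r\to g$ | $b+2aP+u'$ | $N\le a\le2N-1$ |

These passes restore the initial holders of the edges involved. Together with the ends of round $c$ of $g$ and $r$, they lie in $[b-P,\,b+(4N+1)P]$. By (1), the values of $b$ for different rounds of $g$ differ by at least $\frac89P_{i+1}$, so these intervals are disjoint. Hence the timetable can be executed if we ignore legality.

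The pass $x\to g$ at time $b+aP$ occurs at the end of round $(N-1,\dots,N-1,a,c)$ of $x$. Thus $x$ passes one edge to one of its gates at the end of each round except its last.

The *appointments* of a vertex in round $c$ are the end of that round and, for a gate or a reservoir, the times of its passes in the table for $c$. Every pass occurs at an appointment of its sender. The appointments of $x$ are congruent to $\theta_x$ modulo $\nu$, and no two appointments coincide.

First, we show that the gates of a vertex store the digits of its current round.

**Lemma 3.1.** *Let round $c$ of a vertex $x$ of level $\ell$ end at time $\tau$, and let $i>\ell$. In the timetable, $\omega_i(x)=c_i$ just before every time in $[\tau-P_i/2,\tau]$.*

*Proof.* Let $b$ belong to round $(c_{i+1},\dots,c_d)$ of $g(x,i)$. By (1), we have $b+c_iP_i-P_i/9\le\tau\le b+c_iP_i$. The given interval therefore lies in $(b+(c_i-1)P_i,\ b+c_iP_i]$, and the claim follows from the table. ∎

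Next, we show that the timetable is forced. Parallel edges have equal weights, so we do not distinguish between them.

**Lemma 3.2.** *In each of the first $N^d-1$ steps, the next pass of the timetable is legal and no other pass is. The weights, and the alarms before these steps, lie in $[1,(30N)^d]$.*

*Proof.* We first claim that, just before each appointment of a vertex, its alarm equals the time of the appointment. At time $b+aP-u$, a gate holds $N-a$ edges of weight $2P$ and $a$ edges of weight $P$ if $a\le N-1$. It holds $2N-a$ edges of weight $P$ if $N+1\le a\le2N$. At time $b+2aP+u'$, with $N\le a\le2N$, a reservoir holds $2N-a$ edges of weight $2P$. In each case, and trivially for the root, $\rho$ equals the time left until the end of the round. For a vertex of level $\ell$, this time is at most $P_{\ell+1}/2$. The claim now follows from Lemma 3.1 and (2).

Let $\tau^*$ be the end of the last round of the root. The root alone makes $N^d-1$ passes before $\tau^*$. The last rounds of $g(x,i)$ and $r(x,i)$ end after that of $x$, so every vertex has an appointment at or after $\tau^*$. An alarm increases only at appointments of its vertex, so it is always at least the time of the next one. Consequently, at a pass at time $\tau<\tau^*$, the sender has alarm $\tau$, and all other alarms exceed $\tau$ both before and after the pass. The pass is therefore legal.

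It remains to exclude other passes by the sender. A gate holds no edge to its reservoir at its appointments with $a\ge N+1$, and no vertex holds an edge of its own level at the end of a round. This leaves two cases.

*A gate $g=g(x,i)$ passes to $x$ at time $b+aP-u$, with $a\le N-1$.* At this time $\omega_i(x)=a$. Lemma 3.1, applied to the round of $x$ that ends at $b+aP$, gives $\omega_j(x)=c_j$ for $j>i$. Since $\rho_x\ge0$ and $\omega_j(x)\le N-1$ for $j<i$, equation (2) gives $t_x\le b+aP$. Hence $t_x-t_g\le u<P$, and the pass is not legal.

*A vertex $x$ in round $c$ passes to $g=g(x,i)$ at an appointment $\tau$ at which this is not scheduled.* Let $a=c_i$. If $a=N-1$, then $x$ holds no edge to $g$, by Lemma 3.1. Otherwise, the proof of that lemma gives $b+(a-1)P<\tau<b+aP$. As $\tau\equiv b\pmod\nu$, we even have $\tau<b+aP-u$. Thus $\rho_g=(2N-a)P$. The round of $g$ ends at most $(2N+1)P\le P_{i+1}/2$ after $\tau$, so Lemma 3.1 and (2) give $t_g=b+aP-u<\tau+P$. Again the pass is not legal.

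Finally, all appointments are at times at least $1$. By induction, a vertex of level $\ell$ has $\theta_x\le\nu+5N\sum_{j\le\ell}P_j$. By (1) and (2), all alarms are at most $P_{d+1}=(30N)^d$, and so are the weights. ∎

We now translate the counter into a schedule. Given a number $S$ with $1\le S\le n^{k+\kappa}$, choose the smallest $d$ with $N^d\ge S+1$. Then $d$ is at most a constant $d_0(k,\varepsilon,\kappa)$, and so $|E|\le N^2/6$ and $(30N)^d+1\le N^2S$. For a given $\eta>0$, put
$$\lambda=\frac{\eta}{N^2S},\qquad\xi=\frac{\eta}{N^4S}.$$

A schedule *contains the counter at height $C$* if every vertex $x$ has its own *counter machine* and the following two conditions hold.

1. The load of $x$ is within $\xi$ of $C-\lambda t_x$, where $t_x$ is the initial alarm.
2. Every edge $e$ has its own *bundle* $(A_e,B_e)$ of $k$ jobs, with $|p(A_e)-p(B_e)-\lambda w_e|\le\xi$. The set $A_e$ is on the holder of $e$, and $B_e$ is on the other endpoint.

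Exchanging $A_e$ with $B_e$ is a *bundle swap*.

**Lemma 3.3.** *Start from such a schedule and perform fewer than $S$ improving $k$-swaps, in which the counter machines take part only in bundle swaps. Then all counter machines have loads in $[C-\eta,C]$. If one of them is critical, it has an improving bundle swap.*

*Proof.* Regard bundle swaps as passes. The load of $x$ depends only on the current holders of the edges, so it is always within $(|E|+1)\xi$ of $C-\lambda t_x$. For $x\ne y$, the numbers $t_y-t_x$ and $t_y-t_x-w_e$ are integers that are nonzero modulo $\nu$. Since $(2|E|+3)\xi<\lambda$, they have the same signs as $L_x-L_y$ and $L_x-L_y-(p(A_e)-p(B_e))$, respectively. Thus every improving bundle swap is a legal pass, and the converse holds when a counter machine is critical. Lemma 3.2 completes the proof. ∎

### 3.2 Finding the Bundles

For an integer $Q\ge1$, a number $\psi\ge1$ and a *shift* $s\in[0,1/2]$, a *comb variable* is
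$$X=(U+V)/Q .$$
Here $U$ is uniform on $\{0,\dots,Q-1\}$. Independently, $V$ is uniform on the interval of length $1/\psi$ that starts at $\min\{s,1-1/\psi\}$. This interval lies in $[0,1]$ and contains $[s,s+1/(2\psi)]$. The density of $X$ is at most $\psi$, and for $\psi=1$ the variable is uniform on $[0,1]$.

For a constant $K\ge2$, take $K$ *pools* of $h$ independent comb variables each, with shift $s$ in the first pool and shift $0$ in the others. A *tuple* consists of one variable from each pool. Let $A$ be its first $\lceil K/2\rceil$ members and $B$ the rest. For $\beta>0$, the tuple is a *candidate* if
$$U(A)=U(B)\qquad\text{and}\qquad s\le V(A)-V(B)\le s+\beta .$$

**Lemma 3.4.** *Let $q=\psi\beta/Q$ and $\mu=h^Kq$. If $\psi\beta\le1/4$, then a candidate exists with probability $1-O(1/\mu+1/h)$.*

*Proof.* Fix a tuple, and let $A'$ be $A$ without its first member. With probability $\Omega(1)$, all members of $A'\cup B$ have $U\le(Q-1)/K$ and $V\le1/(4K\psi)$. Condition on this. Since $|B|\ge|A'|$, symmetry shows that $U(B)-U(A')$ and $V(B)-V(A')$ are both nonnegative with probability at least $1/4$. They are at most $Q-1$ and $1/(4\psi)$, respectively, so the first member then completes a candidate with probability $q$. Hence the number $Y$ of candidates has $\mathbb E(Y)=\Omega(\mu)$.

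Conditioned on all but one of its members, a tuple is a candidate with probability at most $q$. Each tuple intersects at most $Kh^{K-1}$ others, so $\operatorname{Var}(Y)\le\mathbb E(Y)(1+K\mu/h)$. Chebyshev's inequality gives the claim. ∎

In both lower bounds, every edge $e$ gets its own $k$ pools of $h=\lfloor n/N^3\rfloor$ jobs and a shift $s_e$. Each pool job $j$ has a comb variable $X_j$. We choose $\beta=N^3Q/(\psi h^k)$, so that $\mu=N^3$, and take any candidate as the bundle of $e$. It satisfies
$$\left|X(A_e)-X(B_e)-\frac{s_e}{Q}\right|\le\frac\beta Q=O\!\left(\frac{N^{3k+3}}{n^k\psi}\right). \tag{3}$$

The next lemma shows that selecting the bundles creates no other swap of small value. It allows further jobs to have independent comb variables with the same $Q$.

**Lemma 3.5.** *Suppose that $\psi\beta\le1/4$. Let $\mathcal F$ be a fixed family of sets, each of at most $f$ jobs with comb variables, such that $|\mathcal F|(f+N^5)^k=o(Q)$. With high probability, every edge has a bundle and the following holds for all $F\in\mathcal F$. If $A$ and $B$ are disjoint sets of jobs from $F$ and the bundles, with $1\le|A|+|B|\le k$, then $\{A,B\}=\{A_e,B_e\}$ for some $e$, or $|X(A)-X(B)|\ge2/Q$.*

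*Proof.* By Lemma 3.4, some edge has no candidate with probability $O(|E|/N^3+|E|/h)=o(1)$.

We describe a violation by $F$, the $r\le k$ bundles that meet $A\cup B$, the at most $k-r$ other jobs of $A\cup B$, and the pair $(A,B)$. For each $r$, there are $O(|\mathcal F|(|E|h^k)^rf^{k-r})$ possible descriptions. Fix one of them. Its $r$ tuples must be candidates, and we must have $|U(A)-U(B)|\le k+1$.

The conditions on the variables $V$ hold with probability at most $(\psi\beta)^r$. The conditions on the variables $U$ involve $r+1$ linear forms. The forms of the tuples have disjoint supports of size $k$. The form $U(A)-U(B)$ has at most $k$ nonzero coefficients, all $\pm1$, and it differs from each of the others and from their negatives. The $r+1$ forms are therefore linearly independent, and they take any prescribed values with probability at most $Q^{-r-1}$.

The description thus occurs with probability at most $(2k+3)q^r/Q$. Since $|E|h^kq\le N^5$, the union bound gives $O(|\mathcal F|(f+N^5)^k/Q)=o(1)$. ∎

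To set the initial loads, we need a weak form of the subset-sum phenomenon of [6]. A set of $N$ numbers $X_j$ is *adjustable* if it has a *base* subset $Z$ with the following property: for every $y\in[0,1]$, some subset $Z'$ satisfies $|Z'|=|Z|$ and $|X(Z')-X(Z)-y|\le n^{-D}$.

**Lemma 3.6.** *A set of $N$ independent uniform numbers from $[0,1]$ is adjustable with probability $1-O(n^{-2})$.*

*Proof.* Let $J=\lceil(D+1)\log_2n\rceil$. For $j=1,\dots,J$, apply Lemma 3.4 with $Q=\psi=1$, $s=2^{-j}$, $\beta=n^{-D-1}$, pools of size $\lfloor\sqrt N\rfloor$, and an even constant $K$ so large that $\mu\to\infty$. An attempt fails with probability $o(1)$. We make $\lceil\log n\rceil$ attempts on fresh numbers for each $j$, which uses $o(N)$ numbers in total.

With the stated probability, we obtain disjoint candidates $(A_j,B_j)$ for all $j$. Let $Z=\bigcup_jB_j$, and replace $B_j$ by $A_j$ whenever the $j$th binary digit of $y$ is $1$. The error is at most $2^{-J}+J\beta\le n^{-D}$. ∎

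### 3.3 A Constant Number of Machines

Let $k\ge4$ and $n^{1+\varepsilon}\le\phi\le n^\kappa$. Let $m$ be a constant with $m\ge m_0:=30k^2(3^{d_0}+k)$.

The main obstacle is that a bundle job may be exchanged for a slightly smaller job from its pool, which would destroy the counter. We put these smaller jobs on *guard* machines. The load of a guard can only decrease in tiny steps, so it stays too close to the makespan to accept such an exchange.

We use the parameters
$$S=n^{k-\varepsilon}\phi,\quad\eta=N^{-4k^2},\quad Q=nN^{5k+1},\quad\sigma=\frac1{2kQ},\quad H=N^{3k},\quad\Lambda=12k^2H,\quad\psi=\frac\phi\Lambda .$$
By (3) and the choice of $N$, they satisfy
$$\psi\beta=o(1),\quad\beta/Q\le\xi,\quad\xi=o(1/Q),\quad1/Q=o(\eta),\quad\eta=o(h\sigma),\quad1\le1/\sigma\le\psi. \tag{4}$$
We construct processing times in $[0,\Lambda]$ with densities at most $\psi$. Dividing them by $\Lambda$ gives an instance of the one-step model with parameter $\phi$.

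**Machines and jobs.** The *active* machines are the $\nu$ counter machines and $k$ guards. The other machines are *passive*: each guard has a *partner*, one machine is the *dump*, and the rest are *stores*.

Every job has a type, and every type has an integer label. A job $j$ whose type has label $\alpha$ has processing time $p_j=4k\alpha+y_j$, where the $y_j\in[0,2]$ are independent and distributed as follows.

| Type | Number of jobs | $y_j$ |
|---|---|---|
| pool $(e,i)$, for $e\in E$ and $1\le i\le k$ | $h$ | $X_j$ with shift $0$, plus $\lambda w_e$ if $i=1$ |
| pace, one type per guard | $h$ heavy, $h$ light | uniform on $[2\sigma,3\sigma]$ if heavy, on $[0,\sigma]$ if light |
| ballast, one type per active machine | $\lceil4kn/m\rceil$ | uniform on $[0,1]$ |
| tuning, one type per machine except the dump | $\Lambda$ groups of $N$ | uniform on $[0,1]$ |
| filler | all remaining jobs | uniform on $[0,1]$ |

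There are fewer than $n/2$ ballast jobs, and $o(n)$ pool, pace and tuning jobs.

The *type vector* of a swap $(A,B)$ records, for each type, the number of its jobs in $A$ minus the number in $B$. Let $v_e$ be the type vector of $(A_e,B_e)$.

**Lemma 3.7.** *There is a label vector $\alpha$ with entries in $[H,2kH]$ such that an integer vector $z$ with $\|z\|_1\le k$ satisfies $z\cdot\alpha=0$ if and only if $z=0$ or $z=\pm v_e$ for some $e$.*

*Proof.* Draw the labels of the pools $(e,i)$ with $i>\lceil k/2\rceil$ uniformly from $\{3H+1,\dots,4H\}$. Draw all other labels, except those of the pools $(e,1)$, uniformly from $\{H+1,\dots,2H\}$. The equation $v_e\cdot\alpha=0$ then determines the label of $(e,1)$, which lies in $[H,2kH]$.

Any other $z$ under consideration lies outside the span of the $v_e$. Hence $z\cdot\alpha$ is a nonzero linear form in the drawn labels, and it vanishes with probability at most $1/H$. There are $O(N^2)$ types, and so only $O(N^{2k})=o(H)$ such vectors. ∎

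We fix these labels. All processing times then lie in $[\Lambda/(3k),\Lambda]$. With high probability, the following three properties hold.

- **(a)** Every edge has a bundle whose value is within $\xi$ of $\lambda w_e$. Every bundle job differs by at least $2/Q$ from all other jobs of its pool.
- **(b)** The numbers $y_j$ of each tuning group are adjustable.
- **(c)** Every $k$-swap of equally many jobs of one tuning type has absolute value greater than $5\eta$.

Property (a) follows from (4) and Lemma 3.5, where $\mathcal F$ consists of the singletons of pool jobs. Property (b) follows from Lemma 3.6. By a union bound, (c) fails with probability $O((\Lambda N)^k\eta)=O(N^{k-k^2})$.

**The initial schedule.** The *target* load is $C-\lambda t_x$ for a counter machine $x$, $C$ for a guard, and $C-4\eta$ for a passive machine. We choose $C$ so that the targets add up to the total processing time. Then $\Lambda n/(3km)\le C\le\Lambda n/m+4\eta$. We assign the jobs in five steps.

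1. Put the bundles on the counter machines. Of the other jobs in pool $(e,i)$, put those smaller than the bundle job on guard $i$ and the larger ones on its partner. Put the heavy pace jobs on their guard and the light ones on its partner. Give every machine except the dump the bases of its tuning groups. All loads are now $o(\Lambda n)$.
2. Give each active machine its ballast jobs in increasing order, stopping before its target would be exceeded. These jobs do not run out, as their total is at least $4\Lambda n/(3m)$.
3. Spread the remaining ballast jobs evenly over the stores. There are at least $29k^2(\nu+k)$ stores, so each gets at most $n/(7km)$ jobs and stays below its target.
4. Give each passive machine except the dump filler jobs, stopping before its target would be exceeded. The filler does not run out, because the unassigned jobs always weigh at least the target of the dump, whereas the tuning jobs weigh only $o(\Lambda n)$.
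5. Every machine except the dump is now at most $\Lambda$ below its target. Split this deficit equally among its $\Lambda$ tuning groups and apply (b). The remaining error is at most $\Lambda n^{-D}\le\xi$. Put all unassigned jobs on the dump, whose error is then at most $m\xi$.

This schedule contains the counter at height $C$. A *pace swap* is an improving swap in which a critical guard exchanges equally many pace jobs with its partner. Its value is at most $3\sigma k/2<1/Q$.

**Lemma 3.8.** *After any sequence of fewer than $S$ improving $k$-swaps from this schedule, an improving $k$-swap exists, and every improving $k$-swap is a bundle swap or a pace swap.*

*Proof.* By induction, we may assume that only bundle swaps and pace swaps have occurred. Every guard $i$ then satisfies
$$L_{\max}-L_i\le1/Q. \tag{5}$$
Indeed, this holds initially, the makespan never increases, and $L_i$ changes only when $i$ is critical, by less than $1/Q$.

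By Lemma 3.3, we have $C-\eta\le L_{\max}\le C+\xi$. By (5), each guard has therefore transferred at most $\eta+o(\eta)$ to its partner. It follows that every passive machine is at least $\eta$ below the makespan, and that every machine is at most $5\eta$ below it. In particular, only active machines can be critical.

We first show that an improving swap exists. If a counter machine is critical, this is Lemma 3.3. Suppose that a guard is critical. It still has a heavy pace job, since otherwise it would have transferred at least $h\sigma$, contrary to (4). Its partner then has a light one. Exchanging these two jobs has a value in $[\sigma,3\sigma]$, which is less than $\eta$, so the exchange is improving.

Now consider any improving swap $(A,B)$ from a critical machine $x$ to a machine $x'$, and let $z$ be its type vector. If $z\cdot\alpha\ne0$, its absolute value is at least $4k-2k>5\eta$, which is impossible. By Lemma 3.7, either $z=\pm v_e$ or $z=0$.

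If $z=\pm v_e$, the swap contains exactly one job from each pool of $e$. Since $k\ge4$, each of $A$ and $B$ contains jobs from pools $(e,i)$ with two different indices $i$. Only counter machines hold such pairs, and their only pool jobs are bundle jobs. Hence the swap is a bundle swap.

If $z=0$, we can match the jobs of $A$ with jobs of $B$ of the same type. We go through the types that $x$ and $x'$ can share.

- *$x'$ is the dump.* They share at most the tuning type of $x$, so (c) excludes the swap.
- *$x'$ is a store.* They share at most the ballast type of $x$. Machine $x$ has the smallest jobs of this type, so the value is not positive.
- *$x'$ is active.* Two counter machines share no type, and neither do two guards. A guard and a counter machine share only pool types, and by (a) the job of the guard in each matched pair is smaller by at least $2/Q$. If $x$ is the guard, the value is negative. If $x'$ is the guard, the value is at least $2/Q$, and (5) excludes the swap.
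- *$x'$ is a partner.* They share only pool types and, if $x$ is its guard, a pace type. Each matched pair of pool jobs contributes at most $-2/Q$ to the value, and the pace jobs together contribute less than $1/Q$. As the value is positive, the swap is a pace swap. ∎

Lemma 3.8 gives our main result.

**Theorem 3.9.** *Fix $k\ge4$, $\varepsilon\in(0,1/2)$, $\kappa\ge2$ and $m\ge m_0(k,\varepsilon,\kappa)$. For $n^{1+\varepsilon}\le\phi\le n^\kappa$, there are densities $f_1,\dots,f_n:[0,1]\to[0,\phi]$ such that, with high probability,*
$$T^*\ge n^{k-\varepsilon}\cdot\phi .$$

Since $\varepsilon$ and $\kappa$ are arbitrary, for $k\ge4$ no pivot rule has a smoothed bound $f(m)\cdot n^a\cdot\phi^b$ from all initial schedules with $b<1$, or with $b=1$ and $a<k$, whatever the function $f$ is.

### 3.4 Many Machines and Uniform Processing Times

For $\phi=1$, the jobs cannot be given labels. Instead, we spread them over many machines, so that any two machines have few swaps between them.

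**Theorem 3.10.** *Fix $k\ge2$, $\varepsilon\in(0,1/2)$ and $\kappa\ge2$. For $n^\varepsilon\le m\le n^{1-\varepsilon}$ and $1\le\phi\le n^\kappa$, there are densities $f_1,\dots,f_n:[0,1]\to[0,\phi]$ such that, with high probability,*
$$T^*\ge m^{k-1}\cdot n^{-\varepsilon}\cdot\phi .$$
*In particular, for independent uniform processing times and $m=\lfloor n^{1-\varepsilon}\rfloor$, we have $T^*=\Omega(n^{k-1-k\varepsilon})$ with high probability.*

*Proof.* Let
$$S=m^{k-1}n^{-\varepsilon}\phi,\quad Q=\lceil Nm(n/m)^k\rceil,\quad\eta=\frac1{2Q},\quad\psi=\phi,\quad s_e=Q\lambda w_e\le\frac12 .$$
We take the pools from the jobs with odd index and set $p_j=X_j$ for them. All other jobs are uniform on $[0,1]$, and we regard them as comb variables with the same $Q$. We have $\psi\beta=O(N^{3k+4}m^{1-k})=o(1)$ and $N^4S\beta=O(N^{3k+8}n^{-\varepsilon})=o(1)$. Hence $\beta/Q\le\xi$, and with high probability all edges have sufficiently accurate bundles.

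Partition the job indices into consecutive blocks of lengths between $2N$ and $4N$, and fix $N$ jobs with even index in each block. By Lemma 3.6 and Hoeffding's inequality, with high probability each of these sets is adjustable and has total at least $N/3$. Let $G_1,G_2,\dots$ be the blocks with the bundle jobs removed.

The target load is $C-\lambda t_x$ for a counter machine $x$ and $C-2\eta$ for every other machine, where $C$ makes the targets add up to the total processing time. We number the counter machines first and place the bundles on them. Every machine $i$ then still needs a load $R_i=\Theta(n/m)$, because there are only $O(N^2)=o(n/m)$ bundle jobs.

For $1\le i<m$, we construct a set $Y_i$ whose total is within $n^{-D}$ of $R=R_1+\dots+R_i$. Let $a$ be maximal with $p(G_1\cup\dots\cup G_a)\le R$. Since $N=o(n/m)$, we have $a\ge1$, and more than $13$ blocks follow $G_a$. Take $G_1,\dots,G_{a-1}$ and the base in $G_a$. Then add the jobs of $G_{a+1},G_{a+2},\dots$ in order, stopping before the total would exceed $R$. As $p(G_a)\le4N$ and every block weighs at least $N/3$, we stop no later than in $G_{a+13}$. The deficit is at most $1$, and we correct it with the adjustable set in $G_a$.

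The values of $a$ for consecutive $i$ differ by $\Theta(n/(mN))$, which tends to infinity, so the sets $Y_i$ are nested. Let $Y_0=\varnothing$, let $Y_m$ contain all jobs outside the bundles, and assign $Y_i\setminus Y_{i-1}$ to machine $i$. Every load is within $2n^{-D}\le\xi$ of its target, so the schedule contains the counter at height $C$.

There is an integer $w=\Theta(n/m)$, independent of the outcome, with the following property. Apart from the bundles, the jobs of each machine have indices in an interval of length $w$, and those of all counter machines have indices in $[1,w]$. We apply Lemma 3.5 to the $O(m)$ sets of jobs with indices in $[1,w]\cup[jw,(j+2)w]$, for $0\le j\le n/w$. This is possible since $N^5\le n/m$ and $m(n/m)^k=o(Q)$.

Suppose that fewer than $S$ swaps have occurred, all of them bundle swaps. By Lemma 3.3, only counter machines are critical, an improving swap exists, and all loads are within $3\eta<2/Q$ of the makespan. The jobs of any improving swap belong to the bundles and to one of the sets above. By Lemma 3.5, it is again a bundle swap. The theorem follows by induction. ∎

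### 3.5 A Matching Upper Bound

Finally, we show that the exponents in Theorem 3.9 cannot be increased. Consider the following rule. While the makespan exceeds the smallest load by more than $1$, move a job from a critical machine to a least loaded machine, as in [4]. Afterwards, perform arbitrary improving $k$-swaps. Our analysis refines that of [9], from which we take the potential $\Phi$ and the observation that swaps of large value cannot be repeated freely.

**Theorem 3.11.** *Fix $k\ge2$. For all $m\ge2$ and all densities $f_1,\dots,f_n:[0,1]\to[0,\phi]$, the largest number $T$ of iterations of this rule, over all initial schedules, satisfies*
$$\mathbb E(T^*)\le\mathbb E(T)=O(m^3\cdot n^k\cdot\log n\cdot\phi).$$

*Proof.* The smallest load never decreases. In the first phase, a machine that receives a job therefore stays within $1$ of the smallest load and sends no further job. This phase has at most $n$ iterations.

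Let $\delta_1<\dots<\delta_R$ be the numbers $|p(A)-p(B)|$ for the $R=O(n^k)$ unordered pairs of disjoint sets with $1\le|A|+|B|\le k$. Almost surely, they are positive and distinct. Put $W=\sum_{j\ge2}1/\delta_j$. For every $s>0$, at most $sW$ of the numbers $\delta_2,\dots,\delta_R$ are at most $s$. We call an iteration of the second phase *ordinary* if its value is not $\delta_1$.

Consider a swap of value $\delta$ from $i$ to $i'$, and let $\Delta=L_i-L_{i'}$. It is *short* if $\delta\le\Delta/2$, and *long* otherwise. In the potential $\Phi=\sum_{i,i'}|L_i-L_{i'}|$, the two terms for this pair of machines decrease by $4\min\{\delta,\Delta-\delta\}$ in total. By convexity, the sum of the other terms does not increase. Since $\Phi\le m^2$ at the start of the second phase, the quantities $\min\{\delta,\Delta-\delta\}$ add up to at most $m^2/4$. In particular, there are at most $m^2W/4$ short ordinary iterations.

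To count the long ones, put a token on each machine at the start of the second phase. The *slack* of a token is the makespan minus the load of its machine. In every iteration, discard the token on $i$. After a short swap, create a new token on $i$. After a long swap, move the token of $i'$ to $i$ and create a new token on $i'$. A new token has slack at most $\min\{\delta,\Delta-\delta\}$, so the initial slacks of all tokens add up to at most $m+m^2/4$.

Slacks never increase, and a long swap lowers the slack of the moved token from more than $\delta$ to at most $\delta$. The swaps that move a given token therefore have distinct values, all below its initial slack. Hence there are at most $(m+m^2/4)W$ long ordinary iterations, and at most $m^2W$ ordinary iterations in total.

Consecutive iterations of value $\delta_1$ exchange the same two sets. Since no schedule repeats, at most $m-1$ of them occur in a row. Therefore $T\le n+m(m^2W+1)$.

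It remains to bound $\mathbb E(W)$. Two different pairs $\{A,B\}$ define linearly independent integer forms in the processing times. Choose two jobs on which these forms have a nonzero minor, and condition on all other jobs. Both forms then lie in $[-s,s]$ with probability at most $(2s\phi)^2$. By Markov's inequality, for $j\ge2$,
$$\mathbb P(\delta_j\le s)\le\frac{\binom R2(2s\phi)^2}{\binom j2}\le\left(\frac{3R\phi s}{j}\right)^2 .$$
Integrating this tail bound gives $\mathbb E(1/\delta_j)\le6R\phi/j$. Thus $\mathbb E(W)=O(n^k\cdot\log n\cdot\phi)$, which proves the theorem. ∎
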